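# PLDP-OC: Personalized Windows Cost $r^{2/3}$ Reports per Slot for $r$ Overlapping Cohorts in the Worst Case, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Population division is a standard way to collect a data stream under $w$-event local differential privacy. When users choose their own windows, the PLDP-IDS framework converts them to one common window, which can waste most of the available precision. We ask how much can be recovered at every time slot when the server serves $r$ public, overlapping cohorts of users. Each user reports its current value by generalized randomized response. We measure how far the worst cohort's precision in a slot falls below its long-run limit, in units of one report. For a common window, discrepancy theory bounds this deficit by $O(\sqrt r)$. We show that personalized windows change the exponent. With $K$ distinct window sizes, all at most $W$, some schedule has deficit $O(\min\{\sqrt{rK},r^{2/3}\}\log^2(2rW))$ at every slot, for any number of users and any budgets. Conversely, for large $r$, there are instances with windows at most $r^{1/3}$ on which every allocation of budget over time, even one that splits budgets, has average deficit $\Omega(\min\{\sqrt{rK},r^{2/3}\}/\log^{4/3}r)$. One step of the upper bound is an existence argument with no efficiency guarantee.**

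***Index Terms*—personalized local differential privacy, data stream, population division, discrepancy.**

## I. Introduction

Under $w$-event local differential privacy (LDP), a user has a fixed budget to spend in any $w$ consecutive time slots [2], [3]. Population division spends it on a single report and lets users take turns. Du et al. [1] extend this method to personalized requirements $(w_i,\epsilon_i)$. Their algorithms first move everyone to a common window. They use either the largest window, or one chosen by Optimal Population Selection (OPS), which splits the budgets of users with longer windows.

**Example 1.** *For $k=1,\ldots,K$, take $\alpha2^k$ users with window $2^k$, all with the same budget. Cutting the $k$-th class into $2^k$ teams that take turns gives $K\alpha$ full reports per slot. Every common-window conversion gives, on average, the precision of at most $3\alpha$ reports (Appendix IX-A).*

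The example suggests keeping each user's own window. However, a sample must also have the right composition. The error formula of [1] depends on the share of each budget group, and its re-perturbation step uses nested unions of these groups. A server may also publish estimates by region, age band and device. Each user then belongs to many *cohorts*, and every cohort needs its share of reports at every slot.

With one window $w$, it suffices to find one balanced partition into $w$ teams. With many windows, teams of different periods meet in changing combinations. Delaying a user can repair a bad combination, but it lowers that user's reporting rate. In this paper, we determine the worst-case cost of this conflict up to logarithmic factors.

**Contributions.**

- We formulate population division for $r$ overlapping cohorts in Section III.
- We give a randomized scheduler with deficit about $(r\sum_iw_i^{-2})^{1/3}+\sqrt r$ in Section IV. It runs in time polynomial in $r$, the number of users and the largest window.
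- We remove the dependence on the number of users by an existence argument in Section V. The deficit becomes $\min\{\sqrt{rK},r^{2/3}\}$, up to logarithms of $r$ and the largest window.
- We prove a lower bound of the same order for large $r$ in Section VI. It covers all allocations that satisfy the budget constraint of [1].

These results concern the precision of the reports collected in each slot. We claim no lower bound on the error of estimators that reuse earlier slots.

## II. Related Work

### A. Personalized Privacy on Streams

Kellaris et al. [2] introduce $w$-event privacy. Ren et al. [3] bring it to the local model and use population division with a common window. Personalized windows appear in [4] for the central model and in [1] for the local model. Aliakbarpour et al. [5] prove optimal mean estimation rates for heterogeneous budgets in one round of collection.

### B. Scheduling and Balanced Sampling

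**Periodic scheduling.** The rule that agent $i$ works at most once in $w_i$ days defines pinwheel covering. One agent per day can always be supplied when $\sum_i1/w_i\ge1.264\ldots$, and this threshold is sharp [6], [7]. For multi-channel packing with density $h$, Bar-Noy and Ladner [8] use $h+O(\log h)$ channels. Recent work treats hardness [9] and large periods [10]. These results concern one load per slot. The reduction in [9] uses prime factors in the periods and the fact that a schedule without slack is exactly periodic. Our lower bound uses a quantitative form of that fact.

**Balanced sampling.** The cube method [11] balances one sample on many covariates. For a common window, Spencer's theorem [12] and the recursive halving of Doerr and Srivastav [13] give teams with imbalance $O(\sqrt r)$. This is the closest earlier result. We adapt its recursive halving, and we round with the Gram–Schmidt walk [14]. We also use sunflowers [15], [16] to find disjoint sets with equal sums, an idea of Erdős and Sárközy [17]. We know of no earlier result showing that unequal windows force more than order $\sqrt r$.

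TABLE I: Worst-case deficit. Tildes hide logarithms of $r$ and $W$.

| Method | Window sizes | Deficit |
|---|---|---|
| Common-window conversion [1] | many | can be linear in the number of users |
| Multicolour discrepancy [12], [13] | one | $O(\sqrt r)$ |
| The same, applied to each size | $K$ | $O(K\sqrt r)$ |
| This paper (tight for $W\ge r^{1/3}$) | $K$ | $\tilde\Theta(\min\{\sqrt{rK},r^{2/3}\})$ |

## III. Problem Settings

### A. Allocations and Schedules

The users are $U=[n]$. User $i$ has a public integer window $w_i\le W$, a public budget $\epsilon_i>0$, and at each slot $t\ge1$ a private value from a domain of size $d\ge2$. A *class* is the set of users with a given window, and there are at most $K$ classes. The *cohorts* are public subsets $G_1,\ldots,G_r\subseteq U$. We write

$$h=\sum_i w_i^{-1},\qquad S=\sum_iw_i^{-2},\qquad L=\log_2(2rW),\qquad L_n=\log_2(2rnW).$$

All implicit constants are absolute.

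**Definition 1** (Allocation and Schedule). An *allocation* is an array $\epsilon_{i,t}\ge0$ whose entries for user $i$ sum to at most $\epsilon_i$ over any $w_i$ consecutive slots. A *schedule* is a sequence of sets $U_t\subseteq U$ in which user $i$ appears at most once in any $w_i$ consecutive slots. It defines the allocation $\epsilon_{i,t}=\epsilon_i\mathbf 1[i\in U_t]$.

Allocations are the budget assignments allowed in [1, Definition 8]. Schedules are those that use population division only.

### B. Precision and Capacity

At slot $t$, user $i$ reports its current value by generalized randomized response with budget $\epsilon_{i,t}$. A debiased report with budget $\epsilon$ has total variance $1/\psi(\epsilon)$, where

$$\psi(\epsilon)=\frac{(e^\epsilon-1)^2}{(d-1)(2e^\epsilon+d-2)}.$$

**Definition 2** (Precision, Capacity and Deficit). The *precision* and the *capacity* of cohort $j$ are

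$$P_j(t)=\sum_{i\in G_j}\psi(\epsilon_{i,t}),\qquad \bar P_j=\sum_{i\in G_j}\frac{\psi(\epsilon_i)}{w_i}.$$

With $\psi_{\max}=\max_i\psi(\epsilon_i)$, the *deficit* at slot $t$ is $\operatorname{def}(t)=\max_j(\bar P_j-P_j(t))_+/\psi_{\max}$.

The perturbation variance in [1, Equation (2)], applied to the reports of cohort $j$, equals $1/P_j(t)$. The next lemma shows that capacity limits precision in the long run.

**Lemma III.1.** *For $0\le x\le1$, we have $\psi(x\epsilon)\le x^2\psi(\epsilon)$. Every allocation satisfies $\limsup_N\frac1N\sum_{t\le N}P_j(t)\le\bar P_j$.*

*Proof.* See Appendix IX-A. □

### C. Problem Definition

**Definition 3** (PLDP with Overlapping Cohorts, PLDP-OC). Given the windows, budgets and cohorts, find an allocation that minimizes $\sup_t\operatorname{def}(t)$.

**Theorem III.2** (Main Theorem).

*(a) Every instance has a schedule with*

$$\sup_t\operatorname{def}(t)=O\Big(\min\big\{\sqrt{rK}\,L^{3/2},\ r^{2/3}L^2\big\}\Big).$$

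*(b) Let $r$ exceed an absolute constant, and let $K\ge1$ and $\epsilon>0$. There is an instance with at most $r$ cohorts, at most $K$ window sizes, all windows at most $r^{1/3}$ and all budgets equal to $\epsilon$, on which every allocation has*

$$\liminf_{N\to\infty}\frac1N\sum_{t\le N}\operatorname{def}(t)=\Omega\Big(\min\Big\{\sqrt{\frac{rK}{\log 2K}},\ \frac{r^{2/3}}{\log^{4/3}r}\Big\}\Big).$$

Part (b) holds for each realized allocation, so it also covers randomized and data-adaptive rules.

For part (a), we solve a more general problem. Give user $i$ any vector $a_i\in[0,1]^r$. The *imbalance* of a schedule is

$$\sup_t\Big\|\sum_{i\in U_t}a_i-\sum_{i}\frac{a_i}{w_i}\Big\|_\infty .$$

With $a_{i,j}=\mathbf 1[i\in G_j]\,\psi(\epsilon_i)/\psi_{\max}$, the imbalance bounds the deficit. If disjoint sets of users are scheduled separately, the total imbalance is at most the sum of theirs.

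## IV. Rotation-Based Approaches

Both methods in this section build a cycle of $Q=n+2W$ slots and repeat it forever. Users with window 1 report at every slot and cause no imbalance, so we set them aside.

### A. Independent Rotation

Independent Rotation (IR) gives user $i$ the $\lfloor Q/w_i\rfloor$ slots $0,w_i,2w_i,\ldots$ of the cycle. It then rotates each user's pattern by an independent uniform amount.

### B. Nested Pause Rounding

Nested Pause Rounding (NPR) divides a user's cycle into *frames* of $w_i$ slots and places one report in each frame. The position of the report in its frame is its *offset*. If the offset is to drop by $s$ between two frames, a pause of $s$ slots must separate them. NPR therefore permits small changes often and large changes rarely.

Let $D_i=\lceil\log_2w_i\rceil$ and $\ell=\lceil(S^2/r)^{1/3}\rceil$. Number the frames from 0. A *$b$-run* consists of a user's frames with indices in $[m\ell2^b,(m+1)\ell2^b)$ for some integer $m$. For $k\ge1$, let $\beta_i(k)$ be the largest $b\in\{1,\ldots,D_i\}$ such that $\ell2^b$ divides $k$, or 0 if there is none.

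**Algorithm 1: Nested Pause Rounding**

1. For each user $i$, lay out frames with a pause of $2^{\beta_i(k)}-1$ slots before frame $k\ge1$. Use as many frames as fit in $Q-w_i$ slots.
2. Rotate each user's layout by an independent uniform amount modulo $Q$.
3. Give every frame the candidate offsets $\{0,\ldots,w_i-1\}$.
4. For $b=\max_iD_i,\ldots,1$, consider all $b$-runs of users with $D_i\ge b$. The frames of a run share one interval of candidates. Unless it is a single point, split it into two intervals whose sizes differ by at most one. Keep one of them per run, making all choices of the round jointly by the Gram–Schmidt walk (Appendix IX-C).
5. In each frame, report at the remaining offset.

### C. Analysis

**Time Complexity Analysis.** NPR has at most $L$ rounds. Each applies a polynomial-time routine to at most $nQ$ vectors of dimension $rQ$. Thus both methods use a number of arithmetic operations polynomial in $n$, $r$ and $W$.

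**Privacy Analysis.** The guarantee $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP of [1] requires that changing user $i$'s values within $w_i$ consecutive slots changes output probabilities by a factor of at most $e^{\epsilon_i}$.

**Theorem IV.1.** *IR and NPR always output schedules. Any schedule chosen independently of the private values satisfies $(\boldsymbol w,\boldsymbol\epsilon)$-EPLDP.*

*Proof.* See Appendix IX-B. □

**Utility Analysis.**

**Theorem IV.2.** *With probability at least $1/2$, IR has imbalance $O(\sqrt{hL_n}+L_n)$. With probability at least $1/2$, NPR has imbalance $O\big(L_n((rS)^{1/3}+\sqrt r)\big)$.*

*Proof.* See Appendix IX-C. □

## V. Enhanced Approach

The quantities $h$ and $S$ grow with the population. We now schedule most of each large class with no pauses and almost no imbalance.

### A. Sunflower Bundling

A *sunflower with $w$ petals* is a family of $w$ distinct sets whose pairwise intersections all equal one set, the kernel. Removing the kernel leaves the petals. If the sets have equal vector sums, then the petals are disjoint teams with equal sums.

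**Algorithm 2: Sunflower Bundling** (for a class with window $w\ge2$)

Let $c_1$ be a large constant. While the number $N$ of unscheduled users in the class is at least $c_1rwL^2$:

1. Round the coordinates of their original vectors down to multiples of $N^{-2}$, and put $k=\lceil4r\log_2N\rceil$.
2. Among the $k$-subsets of these users, find a sunflower with $w$ petals whose sets have the same rounded sum.
3. Assign one petal to each residue modulo $w$. Its users report at all slots with that residue and are now scheduled.

The users left over from all classes are then scheduled together by IR or NPR.

### B. Analysis

**Time Complexity Analysis.** We prove that the sunflower in Step 2 exists. We do not know how to find it in polynomial time.

**Privacy Analysis.** Bundled users report exactly once per window, so the result is a schedule and Theorem IV.1 applies.

**Utility Analysis.**

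**Theorem V.1.** *For any vectors $a_i\in[0,1]^r$, some schedule has imbalance at most*

$$\Delta=O\big(\min\{\sqrt{rK}L^{3/2},\,r^{2/3}L^2\}\big).$$

*Proof.* See Appendix IX-D. □

This proves Theorem III.2(a). Every cohort with $\bar P_j>\Delta\psi_{\max}$ has perturbation variance at most $1/(\bar P_j-\Delta\psi_{\max})$ at every slot. By Lemma III.1 and convexity, no allocation has long-run average variance below $1/\bar P_j$, even for that cohort alone. Adding $r$ indicator coordinates also controls each cohort's sample size, which determines the sampling term in [1].

## VI. Lower Bound

The hard instance has prime windows and random cohorts. A small deficit leaves so little room for delay that most users are exactly periodic over some stretch of $W^2$ slots. There are few such patterns. On that stretch, the fluctuations of different prime periods are spread over many directions, so each pattern is very unlikely to balance all the cohorts.

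**Theorem VI.1.** *There is a constant $c_0>0$ with the following property. Let $W\ge6$ and $\alpha$ be integers, and let $\kappa$ be the number of primes in $(W/2,W]$. Suppose that*

$$\alpha\kappa\ge W^4\qquad\text{and}\qquad\alpha\ln W\le c_0r.$$

*Take $\alpha w$ users with window $w$ for each such prime $w$, all with the same budget, so that $h=\alpha\kappa$. Then there is a family of at most $r$ cohorts for which every allocation has*

$$\liminf_{N\to\infty}\frac1N\sum_{t\le N}\operatorname{def}(t)>\frac{\sqrt h}{250}.$$

*Proof.* See Appendix IX-E, which also derives Theorem III.2(b). □

On the instances used for Theorem III.2(b), IR has deficit $O(\sqrt{h\log r})$. Independent random phases are therefore nearly optimal there, although $h$ can be as large as $r^{4/3}$ up to logarithms.

## VII. Conclusion

Personalized population division can bring $r$ overlapping cohorts within $\tilde O(\min\{\sqrt{rK},r^{2/3}\})$ reports of their capacities at every slot. For large $r$ and $W\ge r^{1/3}$, no allocation improves this in the worst case, apart from logarithms of $r$ and $W$. We have not determined the exact logarithmic factors, or whether the bound that is independent of $n$ can be reached in polynomial time.

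## VIII. AI-Generated Content Acknowledgement

This paper, including its proofs, was written by an AI system.

## IX. Appendix

Besides Bernstein's inequality and Chebyshev's estimates for primes, we use four published results. The numbers $c_g,c_s\ge1$ and $c_b>0$ are absolute constants.

**Fact 1** (Gram–Schmidt walk [14]). Given vectors $v_e$ with $\|v_e\|_2\le\sigma$ and numbers $p_e\in[0,1]$, a randomized polynomial-time algorithm outputs $y_e\in\{0,1\}$ such that $Y=\sum_e(y_e-p_e)v_e$ satisfies $\mathbb E\exp\langle\theta,Y\rangle\le\exp(c_g\sigma^2\|\theta\|_2^2)$ for all $\theta$.

**Fact 2** (Sunflowers [15], [16]). For $k,w\ge2$, any family of at least $(c_sw\log_2k)^k$ distinct $k$-sets contains a sunflower with $w$ petals.

**Fact 3** (Large sieve [18]). For $y\in\mathbb R^T$, put $\hat y(\xi)=\sum_ty_te^{2\pi\mathrm i t\xi}$. The sum of $|\hat y(\xi)|^2$ over the reduced fractions $\xi\in(0,1]$ with denominator at most $W$ is at most $(T+W^2)\|y\|_2^2$.

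**Fact 4** (Small balls [19, Corollary 2.4]). Let $A\ne0$ be a fixed matrix, $y$ a fixed vector, and $\sigma$ a vector of independent uniform signs. Then

$$\Pr\big[\|A\sigma-y\|_2<\tfrac12\|A\|_F\big]\le2\exp\big(-c_b\|A\|_F^2/\|A\|_{op}^2\big).$$

### A. Proofs of Lemma III.1 and Example 1

Write

$$\psi(\epsilon)=\frac{4\sinh^2(\epsilon/2)}{(d-1)(2+(d-2)e^{-\epsilon})}.$$

The function $\sinh(x)/x$ increases and the denominator does not, so $\psi(\epsilon)/\epsilon^2$ increases. This gives $\psi(x\epsilon)\le x^2\psi(\epsilon)$. Since $x^2\le x$, user $i$ contributes at most $\psi(\epsilon_i)$ over any $w_i$ consecutive slots. Summing over the cohort proves the lemma.

Under a common window $\hat w$, a user with window $w$ reports at most once per $\hat w$ slots, with budget $\epsilon/\lceil w/\hat w\rceil$. In units of $\psi(\epsilon)$, its average precision is at most

$$\frac1{\hat w\lceil w/\hat w\rceil^2}\le\frac1w\min\Big\{\frac w{\hat w},\frac{\hat w}w\Big\}.$$

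Let $\theta$ be the number of the form $2^k/\hat w$ in $(1/2,1]$. Summing two geometric series bounds the total in Example 1 by $\alpha(2\theta+1/\theta)\le3\alpha$. □

### B. Proof of the Theorem for Privacy Analysis (Theorem IV.1)

In IR, all cyclic gaps of user $i$ are at least $w_i$.

For NPR, the following invariant holds before each round $b\le D_i$: *the frames of a $b$-run share one candidate interval, of size between $2^{b-1}$ and $2^b$.* It holds for $b=D_i$ by the definition of $D_i$. It passes from $b\ge2$ to $b-1$ because runs are nested and intervals are halved. After round 1, every interval is a single point.

Consider frames $k-1$ and $k$, and put $\beta=\beta_i(k)$. If $\beta<D_i$, they lie in one $(\beta+1)$-run, so after round $\beta+1$ they share an interval of size at most $2^\beta$. If $\beta=D_i$, they share such an interval initially. In both cases their offsets differ by at most $2^\beta-1$, which is the pause between them. Their reports are therefore at least $w_i$ apart. The last frame is followed by at least $w_i$ empty slots, which handles the end of the cycle.

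Under a fixed schedule, changing user $i$'s values within $w_i$ consecutive slots changes the input of at most one report. That report is $\epsilon_i$-LDP and uses independent randomness. □

### C. Proof of the Theorem for Utility Analysis (Theorem IV.2)

*1) IR.* User $i$ reports at a given slot with probability in $(1/w_i-1/Q,\,1/w_i]$. Hence each coordinate of $\sum_{i\in U_t}a_i$ has bias at most $n/Q\le1$. It is a sum of independent $[0,1]$ variables with total variance at most $h$. Bernstein's inequality and a union bound over the $rQ$ slot–coordinate pairs give the claim.

*2) NPR.* At each stage, spread the vector $a_i$ of every frame uniformly over its candidate offsets. This defines a *fractional load* in $\mathbb R^{Q\times r}$. At the end, it equals the true load $\big(\sum_{i\in U_t}a_i\big)_t$.

*Cost of the pauses.* Suppose user $i$ has $F\le Q/w_i$ frames. Its pauses have total length at most

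$$\sum_{b=1}^{D_i}2^b\cdot\frac{F}{\ell2^b}\le\frac{D_iQ}{\ell w_i}.$$

Since one more frame does not fit, fewer than $2w_i+2^{D_i}\le4w_i$ slots follow the last frame.

Initially, user $i$ contributes $a_i/w_i$ at each slot inside a frame and zero elsewhere. So each coordinate of the load at slot $t$ is within $Z_t$ of its target, where

$$Z_t=\sum_i\frac{\mathbf 1[t\text{ is in no frame of }i]}{w_i},\qquad \mathbb EZ_t\le\sum_i\Big(\frac{D_i}{\ell w_i^2}+\frac4Q\Big)\le\frac{L_nS}\ell+4.$$

The summands are independent and lie in $[0,1]$, so $\mathbb Ee^{Z_t}\le e^{2\mathbb EZ_t}$. With probability at least $3/4$, all $t$ satisfy $Z_t\le2\mathbb EZ_t+\ln(4Q)$.

*Cost of the rounding.* In round $b$, let $e$ be a run whose interval $B$ splits into $B_0$ and $B_1$. Let $v_e$ be the run's load with candidates $B_1$ minus its load with candidates $B_0$, and let $p_e=|B_1|/|B|$. Step 4 applies Fact 1 to these data and keeps $B_{y_e}$. The load changes by exactly $\sum_e(y_e-p_e)v_e$.

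For $z\ge2$, we have $1/\lfloor z/2\rfloor+1/\lceil z/2\rceil\le9/(2z)$. A run has at most $\ell2^b$ disjoint frames, and $|B|\ge2^{b-1}$. Therefore

$$\|v_e\|_2^2\le\ell2^b\cdot r\cdot\frac9{2|B|}\le9\ell r.$$

Apply Fact 1 conditionally in each of the at most $L_n$ rounds. The total change $X$ of any one entry satisfies $\mathbb Ee^{\theta X}\le\exp(9c_g\ell rL_n\theta^2)$ for all real $\theta$. A union bound shows that, with probability at least $3/4$, all $rQ$ entries change by $O(L_n\sqrt{\ell r})$.

With probability at least $1/2$, the imbalance is thus $O(L_n(S/\ell+\sqrt{\ell r}))$. Our choice of $\ell$ gives $S/\ell\le(rS)^{1/3}$ and $\sqrt{\ell r}\le(rS)^{1/3}+\sqrt r$. □

### D. Proof of the Theorem for the Enhanced Approach (Theorem V.1)

*The sunflower exists.* Put $N_0=c_1rwL^2$. Then $\log_2N_0\le(3+\log_2c_1)L$, and $N/\log_2^2N$ increases for $N\ge8$. So for large $c_1$, every $N\ge N_0$ satisfies $N\ge30c_srw\log_2^2N$. Since $k\le5r\log_2N$ and $\log_2k\le3\log_2N$, we get

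$$N\ge2c_swk\log_2k.\tag{1}$$

In particular, $k\le N$. The rounded sums of $k$-subsets take at most $(kN^2+1)^r\le N^{4r}\le2^k$ values, and there are at least $(N/k)^k$ such subsets. Hence at least $(N/(2k))^k$ of them share a sum. By (1) and Fact 2, these contain a sunflower with $w$ petals.

*The bundles are balanced.* The petals have a common size $s$ with $1\le s\le k$, and a common rounded sum. In each coordinate, their true sums lie in one interval of length $s/N^2$. So does their average, which is the target $\sum a_i/w$ of the users removed in this step. The step therefore adds imbalance at most

$$\frac s{N^2}\le\frac1w\sum_{m=N-ws+1}^N\frac1{m^2}.$$

Different steps use disjoint ranges of $m$. By (1), $N-ws\ge N/2\ge w$. Thus the bundles of the class contribute at most $\frac1w\sum_{m>w}m^{-2}\le w^{-2}$, and those of all classes contribute less than 1.

*The remaining users.* Fewer than $c_1rwL^2$ users remain with each window $w$. For the remaining population, we therefore have

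$$L_n=O(L),\qquad h\le c_1rKL^2,\qquad S\le c_1rL^2\sum_{w=2}^W\frac1w\le c_1rL^3.$$

By Theorem IV.2, IR can schedule them with imbalance $O(\sqrt{rK}L^{3/2})$, and NPR with imbalance $O(r^{2/3}L^2)$. □

### E. Proofs of the Lower Bounds

For a schedule, call user $i$ *idle* at $t$ if it has no report in slots $t-w_i+1,\ldots,t$. Let $b_t$ be the number of users idle at $t$, and put

$$h_j=\sum_{i\in G_j}\frac1{w_i},\qquad u_t=\max_j\big||U_t\cap G_j|-h_j\big|.$$

**Lemma IX.1.** *Suppose that all budgets equal $\epsilon$, that $U$ is a cohort, and that the complement of every other cohort is a cohort. Suppose some allocation has $\liminf_N\frac1N\sum_{t\le N}\operatorname{def}(t)\le\Delta$, where $\Delta>0$. Then for every $T$ there are a schedule and an interval $I$ of $T$ slots with*

$$\sum_{t\in I}(u_t+b_t/W)\le7\Delta T.$$

*Proof.* Put $x_{i,t}=\epsilon_{i,t}/\epsilon$ and $g_{i,t}=\psi(\epsilon_{i,t})/\psi(\epsilon)\le x_{i,t}^2$. The sets $U_t=\{i:x_{i,t}>1/2\}$ form a schedule. If $i\in U_t$, then $g_{i,t}\le1$. If $i\notin U_t$, then $g_{i,t}\le x_{i,t}-g_{i,t}$. Hence for every cohort,

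$$|U_t\cap G_j|\ge h_j-\delta_t,\qquad\text{where }\ \delta_t=\operatorname{def}(t)+\sum_i(x_{i,t}-g_{i,t}).\tag{2}$$

All sums over $t$ below range over $t\le N$. Let $E=\sum_t\operatorname{def}(t)$. The window constraints bound both $\sum_t\sum_ix_{i,t}$ and $\sum_t|U_t|$ by $hN+n$. Since $U$ is a cohort, $\sum_ig_{i,t}\ge h-\operatorname{def}(t)$. It follows that $\sum_t\delta_t\le2E+n$.

Applying (2) to $U$, to a cohort and to its complement gives $u_t\le|U_t|-h+2\delta_t$. Thus $\sum_tu_t\le4E+3n$.

A user with $m_i$ reports in the first $N$ slots is idle in at most $N-w_i(m_i-1)$ of them. Divide by $w_i\le W$ and sum over users. By (2) for $U$,

$$\sum_t\frac{b_t}W\le hN-\sum_t|U_t|+n\le\sum_t\delta_t+n\le2E+2n.$$

So $\sum_t(u_t+b_t/W)\le6E+5n$, which is at most $6.5\Delta N$ for arbitrarily large $N$. For such a large $N$, one of the first $\lfloor N/T\rfloor$ blocks of $T$ slots has the required property. □

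*1) Proof of Theorem VI.1.* Put $T=W^2$, $\Delta=\sqrt h/250$ and $q=\lfloor r/5\rfloor$. We have $hW/2\le n\le hW$. The assumption $h\ge W^4$ gives

$$\Delta\le\frac h{250W^2}.\tag{3}$$

*Step 1: the cohorts.* Draw independent uniform signs $\sigma_{i,j}$ for $i\le n$ and $j\le q$. The cohorts are $U$, the $\kappa$ classes, the $q$ sets $\{i:\sigma_{i,j}=1\}$, and the complements of these classes and sets. For small $c_0$, we have $q\ge r/10$ and $\kappa\le\alpha\le q$. So there are at most $1+2\kappa+2q\le r$ cohorts.

*Step 2: what a small deficit implies.* Suppose that some allocation violates the conclusion. Take the schedule and interval from Lemma IX.1, and renumber the slots of the interval as $[T]$. By (3), the number of idle user–slot pairs in it is at most $7\Delta W^3\le hW/32\le n/16$.

Let $J=\{t\in[T]:u_t\le28\Delta\}$. By (3), $28\Delta\le\alpha/6$. Each class has $h_j=\alpha$, and $U$ has $h_j=h$. Markov's inequality and the definition of $J$ give:

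- **(P1)** $|J|\ge3T/4$.
- **(P2)** For $t\in J$, the set $U_t$ has at least $5h/6$ users, and at most $2\alpha$ from any one class.

*Step 3: counting patterns.* A *pattern* consists of three items:

- for each user $i$, the position of its report in the $w_i-1$ slots before the interval, or the fact that there is none;
- the set of idle user–slot pairs in the interval;
- a set $J\subseteq[T]$.

User $i$ reports at $t$ exactly when it is not idle at $t$ and has no report in the previous $w_i-1$ slots. Hence the pattern determines $U_1,\ldots,U_T$.

Call a pattern *admissible* if it comes from some schedule, has at most $n/16$ idle pairs, and satisfies (P1) and (P2). Admissibility does not depend on the signs. Since $T\le n$, the number of admissible patterns is at most

$$W^n(16eT)^{n/16}2^T\le W^{3n}\le\exp(3\alpha\kappa W\ln W).\tag{4}$$

*Step 4: the matrix of a pattern.* Fix an admissible pattern. Let $R$ be the set of users that are never idle in $[T]$, so $|U\setminus R|\le n/16$. By the reporting rule in Step 3, each $i\in R$ reports at exactly the slots of $[T]$ in one residue class modulo $w_i$.

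Let $M$ be the $J\times R$ matrix with entries $\mathbf 1[i\in U_t]$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the vectors with zero sum. We claim that

$$\|\Pi M\|_F^2\ge hT/4,\qquad\|\Pi M\|_{op}^2\le8\alpha W.\tag{5}$$

Every user reports at most $2W$ times in $[T]$. So the number of ones in $M$ is at least

$$\frac{3T}4\cdot\frac{5h}6-\frac n{16}\cdot2W\ge\frac{hT}2.$$

After projection, a column with $m$ ones has squared norm $m(1-m/|J|)$. This is at least $m/2$, because $m/|J|\le8/(3W)<1/2$. The first bound in (5) follows.

For the second bound, take $y\in\mathbb R^J$ with zero sum and extend it by zeros to $[T]$. By (P2), a residue class modulo $w$ that meets $J$ is used by at most $2\alpha$ members of $R$ with window $w$. Parseval's identity and $\hat y(0)=0$ give

$$\|M^\top y\|_2^2\le2\alpha\sum_w\ \sum_{\rho\bmod w}\Big(\sum_{t\equiv\rho}y_t\Big)^2=2\alpha\sum_w\frac1w\sum_{k=1}^{w-1}|\hat y(k/w)|^2.$$

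The windows are distinct primes, so the fractions $k/w$ are reduced and distinct. By Fact 3, the right side is at most $2\alpha\cdot(2/W)\cdot2W^2\|y\|_2^2$. This proves (5).

*Step 5: each pattern is unlikely to work.* For $t\in J$ and $j\le q$, put $Y_j(t)=\sum_{i\in U_t}\sigma_{i,j}$. Call the pattern *balanced* if

$$\sum_{j\le q}\|\Pi Y_j\|_2^2\le(56\Delta)^2qT.$$

The pattern from Step 2 is balanced. Indeed, for $t\in J$, the value $Y_j(t)$ is within $2u_t\le56\Delta$ of $\sum_i\sigma_{i,j}/w_i$, and $\Pi$ removes this constant.

Now fix any admissible pattern and condition on the signs of users outside $R$. The stacked vector $(\Pi Y_j)_{j\le q}$ has the form $A\sigma-y$. Here $y$ is fixed, $\sigma$ lists the remaining signs, and $A$ is block diagonal with $q$ copies of $\Pi M$. By (5),

$$56\Delta\sqrt{qT}<\tfrac14\sqrt{hqT}\le\tfrac12\|A\|_F,\qquad\frac{\|A\|_F^2}{\|A\|_{op}^2}\ge\frac{q\kappa W}{32}.$$

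By Fact 4, the pattern is balanced with probability at most $2\exp(-c_bq\kappa W/32)$.

For small $c_0$, we have $c_bq/32\ge6\alpha\ln W$. By (4), the probability that some admissible pattern is balanced is at most $2\exp(-3\alpha\kappa W\ln W)<1$. Fix signs for which none is balanced. For these cohorts, no allocation can violate the conclusion. □

*2) Proof of Theorem III.2(b).* Let $\kappa(W)$ count the primes in $(W/2,W]$. Then $\kappa(6)=1$, $\kappa(W+1)\le\kappa(W)+1$, and $\kappa(W)=\Theta(W/\ln W)$ for $W\ge6$.

Fix a small constant $c_2>0$. Choose the largest integer $W\ge6$ with

$$\kappa(W)\le K\qquad\text{and}\qquad W^3\le c_2r/\ln^2r.$$

It exists for large $r$, and $W\le r^{1/3}$. Put $\alpha=\lfloor c_0r/\ln W\rfloor$. Then $h=\alpha\kappa(W)=\Theta(rW/\ln^2W)$, which is at least $W^4$ when $c_2$ is small. So Theorem VI.1 applies.

By the maximality of $W$, one of two cases holds.

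- If $\kappa(W)=K$, then $\ln W=O(\log2K)$, so $\sqrt h=\Omega(\sqrt{rK/\log2K})$.
- Otherwise $(W+1)^3>c_2r/\ln^2r$, so $\sqrt h\ge W^2=\Omega(r^{2/3}/\log^{4/3}r)$.

In both cases, Theorem VI.1 gives the stated bound. □
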